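# The Optimal Number of Convex Combinations for Solving $m$ Generalized Mixed Equilibrium Problems Deterministically to Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** A consistent system of $m$ equilibrium problems is often replaced by a convex combination of its members. We determine how many evaluations of convex combinations and resolvents a deterministic method needs in order to solve every member to a fixed small accuracy. The setting is an infinite-dimensional Hilbert space, with one shared bifunction and a common solution in the unit ball. If the bifunction satisfies the triangle inequality and the mappings are $1$-inverse strongly monotone, the optimal number has order $m^{2/3}$, while a method with fixed weights needs order $m$. If the mappings are also gradients, the optimal number has order $\sqrt m/\varepsilon$ for every accuracy $\varepsilon\in[m^{-1/2},1/16]$, and equal weights attain it. Without the triangle inequality, or for zeros of mappings that are only monotone and Lipschitz, the order at fixed accuracy is $m$.

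**MSC:** 47H05; 47H09; 90C33; 90C60

**Keywords:** generalized mixed equilibrium problem; convex combination; inverse strongly monotone mapping; oracle complexity

## 1. Introduction

In this article $H$ is an infinite-dimensional real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $\Delta_m=\{a\in[0,1]^m:\sum_i a_i=1\}$.

**Definition 1.1.** A mapping $A:H\to H$ is called

(1) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(2) *$1$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y\in H$.

Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The *generalized mixed equilibrium problem* has the solution set
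$$GMEP(F,\varphi,A)=\{x\in C:F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
For $r>0$ and $x\in H$, the *resolvent* $T_rx$ is the unique $u\in C$ such that
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
It is well defined and firmly nonexpansive [1]. Given mappings $A_1,\dots,A_m$, the *residual*
$$R_i(x)=\|x-T_1(x-A_ix)\|$$
vanishes exactly on $GMEP(F,\varphi,A_i)$. If $C=H$ and $F=\varphi=0$, then $R_i(x)=\|A_ix\|$.

The replacement of several problems by their convex combination goes back at least to Bruck [2]. Kangtunyakarn [3] used it for variational inequalities. In 2020, Ha et al. [4] showed that it can create false solutions for monotone bifunctions. In 2021, Khuangsatung, Suantai and Kangtunyakarn [5, Lemma 2.13] imposed the triangle inequality
$$F(x,z)\le F(x,y)+F(y,z),\quad\forall x,y,z\in C.\tag{1.1}$$
For inverse strongly monotone $A,B$ and $a\in(0,1)$, they proved that
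$$GMEP(F,\varphi,aA+(1-a)B)=GMEP(F,\varphi,A)\cap GMEP(F,\varphi,B)\tag{1.2}$$
whenever the right side is nonempty. Their algorithm uses $A$ and $B$ only through combinations $a_nA+(1-a_n)B$.

Identity (1.2) suggests that many problems can be solved for the price of one. We ask what the price really is, and whether changing the weights can lower it.

**Definition 1.2.** A *call* is an evaluation of $\sum_ia_iA_ix$ for some $(x,a)\in H\times\Delta_m$, or of $T_rx$ for some $x\in H$ and $r>0$. A *method* is a deterministic rule that chooses each call from the previous answers and finally returns a point $\hat x$.

For a class $\mathcal X$ of systems, $N_{\mathcal X}(m,\varepsilon)$ is the least number of calls with which a method can guarantee $\max_iR_i(\hat x)\le\varepsilon$. The guarantee must hold for every system in $\mathcal X$ that has a common solution $z$ with $\|z\|\le1$.

A combination counts as one call whatever its support. This is appropriate when the mappings are evaluated in parallel and only their weighted sum is returned. Arithmetic operations are not counted.

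For a single nonexpansive mapping, Halpern's iteration has the optimal residual rate [6, 7]. For sums and maxima of many terms, lower bounds are proved in [8, 9, 10]. Those bounds count evaluations of single terms, so they do not apply to calls that mix all the terms. We know of no earlier determination of the cost in Definition 1.2.

In this article we prove the following orders of growth in $m$, for every fixed $\varepsilon\in(0,1/16]$. The upper and lower bounds match without logarithmic factors.

| Class | Assumptions | Order of $N_{\mathcal X}$ |
|---|---|---|
| $\mathcal G$ | (1.1) holds; each $A_i$ is the $1$-Lipschitz gradient of a convex function $f_i$ | $m^{1/2}$ |
| $\mathcal I$ | (1.1) holds; each $A_i$ is $1$-inverse strongly monotone | $m^{2/3}$ |
| $\mathcal B$ | (1.1) is not assumed; each $A_i$ is $1$-inverse strongly monotone | $m$ |
| $\mathcal M$ | $C=H$, $F=\varphi=0$; each $A_i$ is monotone and $1$-Lipschitz | $m$ |

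The class $\mathcal I$ is the setting of (1.2). There we also show that fixed weights cost order $m/\varepsilon^2$, so an optimal method must change its weights. For $\mathcal G$ with $m\ge\varepsilon^{-2}$, no deterministic choice of weights improves on equal weights by more than an absolute factor. For $\mathcal I$, $\mathcal B$ and $\mathcal M$ we do not determine the optimal dependence on $\varepsilon$.

The main difficulty is in the lower bounds. A method can subtract answers given at the same point, so even a member with a tiny weight can be isolated. We prevent this by adding small, mutually consistent perturbations to the members as the weights arrive. The perturbations are combined with a version of the chain constructions of Nemirovsky [11] and Nesterov [12].

## 2. Preliminaries

We use two known convergence rates and two known extension theorems.

**Lemma 2.1.** (a) [6] *Let $T:H\to H$ be nonexpansive with $Tz=z$. Put $x_0=0$ and $x_{k+1}=\frac{k+1}{k+2}Tx_k$. Then $\|x_k-z\|\le\|z\|$ and $\|x_k-Tx_k\|\le2\|z\|/(k+1)$.*

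(b) [13] *Let $f$ be convex with $1$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and let $z$ minimize $f+\psi$. With $k\ge1$ evaluations each of $\nabla f$ and $\operatorname{prox}_\psi$, the accelerated proximal gradient method started at $0$ finds $x$ with $(f+\psi)(x)-(f+\psi)(z)\le2\|z\|^2/(k+1)^2$.*

**Lemma 2.2.** *Let $(x_s,g_s)$ be finitely many pairs in $H\times H$.*

(a) *If $\langle g_s-g_t,x_s-x_t\rangle\ge\|g_s-g_t\|^2$ for all $s,t$, then some $1$-inverse strongly monotone $A:H\to H$ satisfies $Ax_s=g_s$ for all $s$.*

(b) [14] *If real numbers $q_s$ satisfy*
$$q_s\ge q_t+\langle g_t,x_s-x_t\rangle+\tfrac12\|g_s-g_t\|^2\quad\text{for all }s,t,$$
*then some convex $f$ with $1$-Lipschitz gradient satisfies $f(x_s)=q_s$ and $\nabla f(x_s)=g_s$ for all $s$.*

Part (a) is Kirszbraun's theorem [15] applied to $x_s\mapsto x_s-2g_s$. Both parts reduce to finite dimension by projecting onto the span of the data.

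If $A$ is $1$-inverse strongly monotone, then $I-A$ is nonexpansive. Hence $R_i$ is $2$-Lipschitz in the classes $\mathcal I$ and $\mathcal B$. The next lemma is a quantitative form of (1.2).

**Lemma 2.3.** *Consider a system in $\mathcal I$ with a common solution $z$. There is a proper, convex, lower semicontinuous $\psi$ with $T_1=\operatorname{prox}_\psi$. Moreover, let $\emptyset\ne G\subseteq\{1,\dots,m\}$, $B=|G|^{-1}\sum_{j\in G}A_j$, $x\in H$ and $y=T_1(x-Bx)$. Then*
$$R_i(y)^2\le2|G|\,\|x-y\|\,\|x-z\|,\quad\forall i\in G.\tag{2.1}$$

*Proof.* By (A1), (A2) and (1.1), $F$ is antisymmetric. Fix $x_0\in C$ and put $g=F(x_0,\cdot)$. Then (1.1) gives $F(u,v)\le g(v)-g(u)$, and exchanging $u$ and $v$ gives equality. Take $\psi=g+\varphi$ on $C$ and $\psi=+\infty$ elsewhere.

The functions $E_j=\psi-\psi(z)+\langle A_jz,\cdot-z\rangle$ are nonnegative. The mapping $T_1(I-B)$ is nonexpansive and fixes $z$, so $\|y-z\|\le\|x-z\|$. Since $x-Bx-y\in\partial\psi(y)$,
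$$\begin{aligned}\frac1{|G|}\sum_{j\in G}\big(E_j(y)+\|A_jy-A_jz\|^2\big)&\le\psi(y)-\psi(z)+\langle By,y-z\rangle\\&\le\langle(I-B)x-(I-B)y,y-z\rangle\\&\le\|x-y\|\,\|x-z\|.\end{aligned}$$
Put $y'=T_1(y-A_iz)$. Then $y-y'\in\partial E_i(y')$, so $\|y-y'\|^2\le E_i(y)$. Since $R_i(y)\le\|y-y'\|+\|A_iy-A_iz\|$, we obtain (2.1). ∎

A *test with margin $\gamma>0$* is a procedure that, at a point $x$, either passes or returns a closed half-space $W$. The half-space must contain all common solutions and satisfy $\operatorname{dist}(x,W)\ge\gamma$. The following scheme is a block-iterative method of Haugazeau type (see [16]) with a stopping rule.

**Lemma 2.4.** *Let $z$ be a common solution with $\|z\|\le1$, let $0<\varepsilon\le1$, and let $k$ tests with margin $\gamma$ be given. With at most $\gamma^{-2}+65k\varepsilon^{-2}$ executions of tests, one can find a point $u$ with the following property: each test passes at some $x$ with $\|x-u\|\le\varepsilon/8$ and $\|x-z\|\le1$.*

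*Proof.* Put $Q(x)=\{w:\langle x,w-x\rangle\ge0\}$. Then
$$\|w-x\|^2\le\|w\|^2-\|x\|^2,\quad\forall w\in Q(x).\tag{2.2}$$
Start at $x=0$. A *sweep* sets $u=x$ and takes the tests in order. As long as the current test returns a half-space $W$, replace $x$ by the point of least norm in $Q(u)\cap Q(x)\cap W$ and repeat that test. Return $u$ after the first sweep that increases $\|x\|^2$ by at most $\varepsilon^2/64$.

By induction and the variational characterization of projections, $z\in Q(x)$ throughout. Thus $\|x\|\le1$ and $\|x-z\|\le1$. By (2.2), each replacement increases $\|x\|^2$ by at least $\gamma^2$. Hence there are at most $\gamma^{-2}$ replacements and at most $64\varepsilon^{-2}+1$ sweeps. Every point of the last sweep belongs to $Q(u)$, so (2.2) places it within $\varepsilon/8$ of $u$. ∎

The remaining lemmas are used for the lower bounds. The first shows that one step $I-vv^{\mathsf T}$, in which $v$ has small entries, can annihilate all but a few coordinates of a given vector.

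**Lemma 2.5.** *For every $\theta>0$ and $y\in\mathbb R^k$ there is $v\in\mathbb R^k$ such that $\|v\|\le1$, $v_i^2\le\theta$ for all $i$, and $y_i=\langle y,v\rangle v_i$ whenever $v_i^2<\theta$.*

*Proof.* If $y=0$, take $v=0$. Otherwise, for $\lambda>0$ put
$$v(\lambda)_i=\operatorname{sign}(y_i)\min\{|y_i|/\lambda,\sqrt\theta\}.$$
The continuous function $\langle y,v(\lambda)\rangle/\lambda$ tends to $\infty$ as $\lambda\downarrow0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ at which it equals $1$. Then $v=v(\lambda)$ satisfies $\|v\|^2\le\langle y,v\rangle/\lambda=1$, and the other assertions follow from its definition. ∎

**Lemma 2.6.** *Let $v_1,\dots,v_k$ be vectors of norm at most $1$ in a Euclidean space, and put $M=(I-v_kv_k^{\mathsf T})\cdots(I-v_1v_1^{\mathsf T})$. Then every unit vector $e$ satisfies*
$$\|e-Me\|^2\le4\sum_t\langle v_t,e\rangle^2.$$

*Proof.* Put $r_0=e$, $\alpha_t=\langle r_{t-1},v_t\rangle$ and $r_t=r_{t-1}-\alpha_tv_t$. Then $\|r_t\|^2\le\|r_{t-1}\|^2-\alpha_t^2$. With $\gamma=1-\langle Me,e\rangle\ge0$, we obtain
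$$\sum_t\alpha_t^2\le1-\|Me\|^2\le2\gamma.$$
Since $\gamma=\sum_t\alpha_t\langle v_t,e\rangle$, the Cauchy–Schwarz inequality gives $\gamma\le2\sum_t\langle v_t,e\rangle^2$. Finally, $\|e-Me\|^2\le2\gamma$. ∎

**Lemma 2.7.** *Let $x_1,\dots,x_n,z,b\in H$, and let $S$ be a bounded linear operator with $\langle Sx_s,z\rangle=0$ for all $s$. Assume one of the following.*

(a) *$S=(I-U)/2$, where $\|U\|\le1$ and $\langle Ux_s,b\rangle=0$ for all $s$. Moreover, $\langle b,z\rangle\ge\|b\|^2$.*

(b) *$S=D^*D$, where $D$ maps $H$ linearly into a Euclidean space and $\|D\|\le1/2$. Moreover, $b=PD^*\nu+k$, where $P$ is the orthogonal projection onto a closed subspace containing all $x_s$ and $Sx_s$, $Pk=0$, and $\langle b,z\rangle\ge\|\nu\|^2+\|k\|^2$.*

*Then there is $A:H\to H$ with $Az=0$ and $Ax_s=Sx_s-b$ for all $s$. In case (a) it is $1$-inverse strongly monotone. In case (b) it is the $1$-Lipschitz gradient of a convex function.*

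*Proof.* Put $g_s=Sx_s-b$.

(a) The operator $S$ is $1$-inverse strongly monotone, so the condition of Lemma 2.2(a) holds among the pairs $(x_s,g_s)$. For the additional pair $(z,0)$ we have
$$\langle g_s,x_s-z\rangle-\|g_s\|^2=\big(\langle Sx_s,x_s\rangle-\|Sx_s\|^2\big)-\langle b,Ux_s\rangle+\langle b,z\rangle-\|b\|^2\ge0.$$

(b) The convex function $q(x)=\frac12\|DPx-\nu\|^2-\langle k,x\rangle$ has a $1$-Lipschitz gradient, and $\nabla q(x_s)=g_s$. So the condition of Lemma 2.2(b) holds among the triples $(x_s,g_s,q(x_s))$.

Add the triple $(z,0,q_*)$ with $q_*=-\|k\|^2/2$. For $r=Dx_s-\nu$ we have
$$q(x_s)=\tfrac12\|r\|^2,\qquad\|g_s\|^2\le\tfrac14\|r\|^2+\|k\|^2,\qquad\langle g_s,x_s\rangle=\|r\|^2+\langle r,\nu\rangle.$$
Hence $q(x_s)\ge q_*+\frac12\|g_s\|^2$. In the other direction,
$$\begin{aligned}q(x_s)+\langle g_s,z-x_s\rangle+\tfrac12\|g_s\|^2&\le-\tfrac38\|r\|^2-\langle r,\nu\rangle-\langle b,z\rangle+\tfrac12\|k\|^2\\&\le\tfrac23\|\nu\|^2-\langle b,z\rangle+\tfrac12\|k\|^2\le q_*.\end{aligned}$$
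Thus Lemma 2.2(b) applies. ∎

## 3. Main Result

In this section $c_1,c_2>0$ denote absolute constants.

**Theorem 3.1.** *Let $0<\varepsilon\le1/16$ and $m\ge\varepsilon^{-2}$. For the deterministic methods of Definition 1.2,*
$$c_1\min\{m,\ m^{2/3}\varepsilon^{-4/3}\}\le N_{\mathcal I}(m,\varepsilon)\le c_2\,m^{2/3}\varepsilon^{-8/3}\tag{3.1}$$
*and*
$$c_1\frac{\sqrt m}{\varepsilon}\le N_{\mathcal G}(m,\varepsilon)\le4\frac{\sqrt m}{\varepsilon}.\tag{3.2}$$
*Both lower bounds hold already for $C=H$ and $F=\varphi=0$.*

*Proof.* The proof has six steps.

**Step 1.** We prove the upper bounds.

For $\mathcal I$, put $g=\lceil(m\varepsilon^2)^{1/3}\rceil$ and $\delta=\varepsilon^2/(8g)$. Split $\{1,\dots,m\}$ into $k=\lceil m/g\rceil\le2m/g$ blocks of size at most $g$. The test for a block $G$ at $x$ computes the point $y$ of Lemma 2.3, using two calls. It passes if $\|x-y\|\le\delta$. Otherwise it returns
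$$W=\{w:\|w-y\|\le\|w-x\|\}.$$
By nonexpansiveness, this is a test with margin $\delta/2$.

Let $u$ be given by Lemma 2.4. For each $i$, apply (2.1) at a point where the test for its block passes. This gives
$$R_i(u)\le\sqrt{2g\delta}+2(\delta+\varepsilon/8)\le\varepsilon.$$
The number of executions is at most
$$256g^2\varepsilon^{-4}+130mg^{-1}\varepsilon^{-2}\le1154\,m^{2/3}\varepsilon^{-8/3}.$$

For $\mathcal G$, take $\psi$ from Lemma 2.3. The point $z$ minimizes every $\Psi_i=f_i+\psi$. Apply Lemma 2.1(b) to the average of the $\Psi_i$. A proximal gradient step from $x$ decreases $\Psi_i$ by at least $R_i(x)^2/2$, so
$$R_i(x)^2\le2\big(\Psi_i(x)-\Psi_i(z)\big)\le4m/(k+1)^2.$$
It suffices to take $k=\lceil2\sqrt m/\varepsilon\rceil-1$.

**Step 2.** We describe the construction used for the lower bounds.

Let $C=H$ and $F=\varphi=0$, so that resolvent calls give no information. Consider a method making $n-1$ calls $(x_1,a^1),\dots,(x_{n-1},a^{n-1})$. Treat its output $x_n$ as one more call, with arbitrary weights $a^n$. Put $\chi=1$ for $\mathcal I$ and $\chi=\sqrt n$ for $\mathcal G$. We show that the method fails if
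$$n\le\frac m8\qquad\text{and}\qquad\chi n^{3/2}\le\frac{m}{2\cdot10^6\,\varepsilon^2}.\tag{3.3}$$
Set
$$\theta=\frac{4n}m,\qquad\rho=\frac1{272\chi\sqrt n},\qquad\beta=\frac\rho{8\chi},\qquad\sigma=\frac\rho{18\sqrt\theta}.$$

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Regard weights as vectors whose zeroth coordinate is $0$. Fix a linear isometry $J_0:\mathbb R^{m+1}\to H$. We maintain a linear map $J$, a matrix $M$ and a set $\Lambda$ of *live* indices. Initially $J=J_0$, $M=I$ and $\Lambda=\{1,\dots,m\}$.

The $t$-th *move* uses a vector $v_t$ supported on $\Lambda\cup\{0\}$ with $\|v_t\|\le1$. Choose a unit vector $u_t\in H$ orthogonal to the range of $J_0$, to $u_1,\dots,u_{t-1}$, and to all points $x_s$ submitted so far. Update
$$d_t=J_{t-1}v_t-u_t,\qquad J_t=J_{t-1}-d_tv_t^{\mathsf T},\qquad M\leftarrow(I-v_tv_t^{\mathsf T})M.\tag{3.4}$$
The *load* of an index $i\ge1$ is the sum of $\langle v_t,e_i\rangle^2$ over the moves made so far. After each move, remove from $\Lambda$ all indices with load at least $\theta$.

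When $(x_s,a^s)$ is submitted, make three moves, with the following vectors:

1. $e_0$;
2. the vector given by Lemma 2.5 for the restriction of $J^*x_s$ to $\Lambda$;
3. the vector given by Lemma 2.5 for the restriction of $Ma^s$ to $\Lambda$.

Each move uses the current $J$, $M$ and $\Lambda$.

Once $x_s$ has been submitted, every move multiplies both $J^*x_s$ and $Ma^s$ by $I-v_tv_t^{\mathsf T}$. Lemma 2.5 and the removal rule therefore show that, after these three moves,
$$J^*x_s\text{ and }Ma^s\text{ vanish on }\Lambda\cup\{0\}.\tag{3.5}$$
Consequently neither vector changes again, and every later move satisfies
$$\langle x_s,J_{t-1}v_t\rangle=\langle x_s,d_t\rangle=0.\tag{3.6}$$
Also, the column $Je_i$ never changes after $i$ has left $\Lambda$.

Every load is at most $2\theta$, and the loads sum to at most $2n$. Hence at most $2n/\theta=m/2$ indices are removed. Using Lemma 2.6, we have at the end
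$$|\Lambda|\ge m/2,\qquad\|e_j-Me_j\|^2\le8\theta\quad(1\le j\le m).\tag{3.7}$$

**Step 3.** We record two properties of $J$.

For any $x\in H$, (3.4) and $\|v_t\|\le1$ give
$$\|J_t^*x\|^2\le\|J_{t-1}^*x\|^2-\langle x,J_{t-1}v_t\rangle^2+\langle x,u_t\rangle^2.$$
Summing and using Bessel's inequality, we obtain
$$\sum_t\langle x,J_{t-1}v_t\rangle^2+\|J^*x\|^2\le\|x\|^2.\tag{3.8}$$

For $p\in\mathbb R^{m+1}$, put $\xi(p)=J_0p+\sum_t\langle v_t,p\rangle u_t$, where the sum runs over all $3n$ moves. Induction on $t$ in (3.4) gives
$$J_t^*\xi(p)=p,\qquad\langle d_t,\xi(p)\rangle=0.\tag{3.9}$$

**Step 4.** We define the answers.

For $\mathcal I$, put
$$Ux=\sum_t\langle x,J_{t-1}v_t\rangle u_t,\qquad S=\tfrac12(I-U),\qquad b_j=J_0(\beta e_0+\sigma e_j)-\sigma J_0Me_j.$$
For $\mathcal G$, put
$$Dx=\tfrac14\big((\langle x,d_t\rangle)_t,\ J^*x\big),\qquad S=D^*D,\qquad b_j=J_0(\beta e_0+\sigma e_j)-\sigma JMe_j.$$
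By (3.8) and Bessel's inequality, $\|U\|\le1$ and $\|D\|\le1/2$.

Write $b(a)=\sum_ja_jb_j$. The answer to the $s$-th call is
$$Sx_s-b(a^s),\tag{3.10}$$
computed from the moves made up to the end of that call.

Neither term in (3.10) changes later. Indeed, later summands in $Ux_s$ and $Dx_s$ vanish by (3.6). The vectors $J^*x_s$ and $Ma^s$ are fixed, and they are supported on indices whose columns of $J$ are fixed. From now on we may therefore use the final values of all objects.

For $\mathcal I$, (3.7) gives $\|b_j\|^2\le\beta^2+8\sigma^2\theta\le\rho^2$. For $\mathcal G$, the identity $J=J_0-\sum_td_tv_t^{\mathsf T}$ shows that $b_j=D^*\nu_j$, where
$$\nu_j=4\big((\langle v_t,\beta e_0+\sigma e_j\rangle)_t,\ \beta e_0+\sigma(e_j-Me_j)\big).$$
By (3.7) and the bound on the loads,
$$\|\nu_j\|^2\le16\big((n+1)\beta^2+10\sigma^2\theta\big)\le\rho^2.\tag{3.11}$$
Thus $\|b_j\|\le\rho$ in both cases.

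By (3.4) and (3.9), $S^*\xi(p)$ equals $Jp/2$ for $\mathcal I$ and $Jp/16$ for $\mathcal G$. If $p$ is supported on $\Lambda\cup\{0\}$, it follows from (3.5) and (3.9) that
$$\langle Sx_s,\xi(p)\rangle=0,\qquad\langle b(a^s),\xi(p)\rangle=\sum_ja^s_j(\beta p_0+\sigma p_j).\tag{3.12}$$

**Step 5.** We choose the common solution and the problem that will remain unsolved.

Let $K$ be the span of all $x_s$, $Sx_s$ and $b(a^s)$, and let $P$ be the orthogonal projection onto $K$. Then $\sum_i\|PJ_0e_i\|^2\le\dim K\le3n$. So at most $n/\theta=m/4$ indices satisfy $\|PJ_0e_i\|^2>3\theta$. Live indices have load less than $\theta$. Hence there is $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\ge m/4$ such that
$$\|P\xi(e_j)\|\le\sqrt{3\theta}+\sqrt\theta\le3\sqrt\theta,\quad\forall j\in\Lambda'.\tag{3.13}$$

Consider the space of vectors supported on $\Lambda'$ and orthogonal to $a^1,\dots,a^n$. Its dimension is at least $|\Lambda'|-n\ge|\Lambda'|/2$. Its orthogonal projector therefore has a diagonal entry at least $1/2$. Normalizing the corresponding column gives a unit vector $c$ supported on $\Lambda'$ and an index $i$ such that
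$$\langle c,a^s\rangle=0\quad(1\le s\le n),\qquad c_i^2\ge1/2.\tag{3.14}$$

Put
$$p_0=\frac{6\rho^2}\beta,\qquad p_j=\frac{8\varepsilon^2c_j^2}\sigma,\qquad\mu_j=\beta p_0+\sigma p_j=6\rho^2+8\varepsilon^2c_j^2,\qquad w=\xi(p).$$
Note that $\mu_j\le1/16$. Since $\|\xi(e_0)\|^2=n+1\le2n$, (3.13) and (3.3) give
$$\|Pw\|\le p_0\sqrt{2n}+\frac{24\varepsilon^2\sqrt\theta}\sigma\le68\chi\rho\sqrt n+\frac{1728\,\varepsilon^2n}{m\rho}\le\frac14+\frac14.$$

Choose orthonormal vectors $u',u''$ orthogonal to $K$, and define
$$z=Pw+\tfrac12u',\qquad k_j=2\big(\mu_j-\langle b_j,Pw\rangle\big)u'+2\varepsilon c_ju'',\qquad\tilde b_j=Pb_j+k_j.$$
Then $\|z\|\le1$ and $\langle\tilde b_j,z\rangle=\mu_j$. By (3.12), $\langle Sx_s,z\rangle=0$. Moreover,
$$\rho^2+\|k_j\|^2\le\rho^2+(2\mu_j+\rho)^2+4\varepsilon^2c_j^2\le8\mu_j^2+\tfrac12\mu_j\le\mu_j.\tag{3.15}$$

**Step 6.** We construct the system.

Apply Lemma 2.7 with $b=\tilde b_j$. For $\mathcal I$, we have $Ux_s\in K$, and $b_j$ lies in the range of $J_0$. Hence $\langle Ux_s,\tilde b_j\rangle=\langle Ux_s,b_j\rangle=0$. Also $\|\tilde b_j\|^2\le\mu_j$ by (3.15), so hypothesis (a) holds. For $\mathcal G$, hypothesis (b) follows from (3.11) and (3.15).

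We obtain mappings $A_1,\dots,A_m$ of the required class with
$$A_jz=0,\qquad A_jx_s=Sx_s-\tilde b_j.$$
Since $b(a^s)\in K$, (3.12) and (3.14) give $\sum_ja^s_jk_j=0$. Therefore
$$\sum_ja^s_jA_jx_s=Sx_s-b(a^s),$$
which is the answer (3.10). On this system the method thus returns $x_n$. But
$$R_i(x_n)\ge|\langle A_ix_n,u''\rangle|=2\varepsilon|c_i|>\varepsilon.$$

Hence, for a successful method with $N$ calls, $n=N+1$ violates (3.3). Also $N\ge1$, since no single point serves for all the systems $A_jx=x-z$ with $\|z\|=1$. Thus $n\le2N$, and the lower bound in (3.1) follows. The lower bound in (3.2) follows in the same way, because $\sqrt m/\varepsilon\le m$. ∎

Next we show that the order $m^{2/3}$ cannot be reached by solving one combined problem.

**Theorem 3.2.** *Let $m\ge2$ and $0<\varepsilon\le1/16$. Among deterministic methods that use the same weight vector in every combination, the least number of calls that suffices for $\mathcal I$ lies between $c_1m/\varepsilon^2$ and $c_2m/\varepsilon^2$.*

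*Proof.* For the upper bound, apply Lemma 2.1(a) to $T=T_1(I-m^{-1}\sum_jA_j)$. By (2.1), $R_i(Tx_k)^2\le4m/(k+1)$ for every $i$.

For the lower bound, take $C=H$ and $F=\varphi=0$. Suppose the method uses weights $a$ at $x_1,\dots,x_{n-1}$ and returns $x_n$, where $n+1\le m/(128\varepsilon^2)$. Fix a unit vector $u_0$. When $x_s$ arrives, choose a unit vector $u_s$ orthogonal to $u_0,\dots,u_{s-1}$ and to $x_1,\dots,x_s$. Put
$$Ux=\sum_{t=1}^n\langle x,u_{t-1}\rangle u_t,\qquad S=\tfrac12(I-U),\qquad\beta=4\varepsilon/\sqrt m.$$
Answer $Sx_s-\beta u_0$, which depends only on $x_s$ and $u_0,\dots,u_s$.

Choose $i$ with $a_i\le1/m$. Put $c_i=1$ and $c_j=-a_i/(1-a_i)$ for $j\ne i$. Then $\langle a,c\rangle=0$ and $c_j^2-c_j\le4/m$ for all $j$. Let $u'$ be a unit vector orthogonal to all $u_s$ and $x_s$, and put
$$b_j=\beta u_0+2\varepsilon c_ju',\qquad z=2\beta(u_0+\dots+u_n)+2\varepsilon u'.$$
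Then $\|z\|\le1$, $\langle Sx_s,z\rangle=\beta\langle x_s,u_n\rangle=0$, $\langle Ux_s,b_j\rangle=0$, and
$$\langle b_j,z\rangle-\|b_j\|^2=\beta^2-4\varepsilon^2(c_j^2-c_j)\ge0.$$
Lemma 2.7(a) gives a system with common solution $z$ that produces these answers and has $\|A_ix_n\|\ge2\varepsilon$. So a successful method with $N\ge1$ calls has $N+2>m/(128\varepsilon^2)$. ∎

Finally, neither hypothesis in the class $\mathcal I$ can be dropped.

**Theorem 3.3.** *Let $m\ge2$ and $0<\varepsilon\le1/16$. For $\mathcal X=\mathcal B$ and for $\mathcal X=\mathcal M$,*
$$m\le N_{\mathcal X}(m,\varepsilon)\le c_2m/\varepsilon^2.$$
*The lower bound for $\mathcal B$ holds even for constant mappings $A_j$ known in advance.*

*Proof.* For the upper bounds, use Lemma 2.4 with one test for each $i$, which passes when $R_i(x)\le\varepsilon/2$. For $\mathcal B$, a failed test returns the half-space of Step 1 with $G=\{i\}$. Its margin is $\varepsilon/4$.

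For $\mathcal M$, a failed test takes the extragradient point $y=x-\frac12A_ix$ and returns $\{w:\langle A_iy,y-w\rangle\ge0\}$. Its margin is $\varepsilon/12$, because $\langle A_iy,x-y\rangle\ge\frac14\|A_ix\|^2$ and $\|A_iy\|\le\frac32\|A_ix\|$. In both classes the output satisfies $R_i(u)\le\varepsilon/2+\varepsilon/4$.

For the lower bounds, consider a method with fewer than $m$ calls.

For $\mathcal M$, answer every combination by $0$. Some $c\in\mathbb R^m$ with $\max_j|c_j|=1$ is orthogonal to all the weights used. Choose a skew-adjoint isometry $V$ of $H$ and a unit vector $z$ with $\|\hat x-z\|\ge1$. The mappings $A_jx=c_jV(x-z)$ produce these answers, and $\max_j\|A_j\hat x\|\ge1$.

For $\mathcal B$, regard $\mathbb R\times\mathbb R^m$ as a subspace of $H$. Put $C=[0,1]\times\mathbb R^m$, $\varphi=0$ and $A_j\equiv(0,-e_j)$. Components orthogonal to this subspace do not affect the answers and can only increase residuals, so we omit them. Answer according to
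$$F_0\big((\tau,y),(\tau',y')\big)=\max_jy'_j-\max_jy_j.$$
If $(\tau,y)=T_r(\bar\tau,\bar y)$, then $\tau$ is the projection of $\bar\tau$ onto $[0,1]$. Moreover, $u=(\bar y-y)/r$ belongs to $\Delta_m$ and satisfies $\langle u,y\rangle=\max_jy_j$. At most one coordinate of $u$ exceeds $1/2$. Hence some index $i$ has $u_i\le1/2$ in every resolvent call.

Let $\hat x=(\hat\tau,\hat y)$ be the output. We may assume $\hat\tau\le1/2$; otherwise reflect the following construction by $\tau\mapsto1-\tau$. Define
$$Z(\tau)=\{u\in\Delta_m:u_i\le(1+\tau)/2\},\qquad h(\tau,y)=\max_{u\in Z(\tau)}\langle u,y\rangle,$$
$$F\big((\tau,y),(\tau',y')\big)=h(\tau,y')-h(\tau',y).$$
The function $h$ is continuous, concave in $\tau$ and convex in $y$. So $F$ satisfies (A1)–(A4), and $(1,0)$ is a common solution.

For each earlier resolvent answer $(\tau,y)$, the vector $u$ belongs to every $Z(\tau')$. Hence $F((\tau,y),(\tau',y'))\ge\langle u,y'-y\rangle$, and that answer is also correct for $F$.

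Now let $(\tau,y)=T_1(\hat x-A_i\hat x)$, computed for $F$. Then $\hat y+e_i-y\in\partial_yh(\tau,y)\subseteq Z(\tau)$, so $y_i-\hat y_i\ge(1-\tau)/2$. Therefore
$$\tfrac12\le(\tau-\hat\tau)+2(y_i-\hat y_i)\le\sqrt5\,R_i(\hat x),$$
and the method fails. ∎

Theorems 3.1 and 3.2 have the following consequences for variational inequalities and fixed point problems.

**Corollary 3.4.** *Fix $\varepsilon\in(0,1/16]$. Consider $m$ variational inequalities on a closed convex set $C\subseteq H$, with $1$-inverse strongly monotone mappings $A_i:H\to H$ and a common solution in the unit ball. A deterministic method evaluates combinations and the projection $P_C$, and must find $x$ with $\max_i\|x-P_C(x-A_ix)\|\le\varepsilon$. In the worst case over $C$ and the mappings, the optimal number of calls has order $m^{2/3}$ as $m\to\infty$. With fixed weights it has order $m$.*

*Proof.* Take $F=\varphi=0$, so that $T_r=P_C$. ∎

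Recall that $T$ is *$\kappa$-strictly pseudo-contractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H.$$

**Corollary 3.5.** *Fix $\kappa\in[0,1)$ and $\eta\in(0,1/8]$. Let $S_1,\dots,S_m:H\to H$ be $\kappa$-strictly pseudo-contractive, with a common fixed point in the unit ball. A deterministic method evaluates convex combinations of the $S_i$ and must find $x$ with $\max_i\|x-S_ix\|\le\eta$. The optimal worst-case number of evaluations has order $m^{2/3}$ as $m\to\infty$. With fixed weights it has order $m$.*

*Proof.* The mapping $S_i$ is $\kappa$-strictly pseudo-contractive exactly when $A_i=\frac{1-\kappa}2(I-S_i)$ is $1$-inverse strongly monotone. Apply Theorems 3.1 and 3.2 with $C=H$, $F=\varphi=0$ and $\varepsilon=(1-\kappa)\eta/2$. ∎
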